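# Local Optima of Continuum-Armed Bandits: Where Besov and Hölder Rates Separate

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh (2021) showed that maximizing a black-box function in a Besov ball $B^\sigma_{p,q}$ on $[0,1]^d$ is as hard as maximizing one in the Hölder ball of order $s=\sigma-d/p$. We determine how far this equivalence extends when regret is measured against the best point within distance $\delta$ of the output, so that $\delta=1$ is the original problem. For $d\ge2$ and $\delta\ge T^{-\min(1,s)/d}$, the minimax regret after $T$ noiseless queries is, up to logarithms,
$$T^{-s/d}\,\delta^{\min\{s,\ (\sigma+d)/2\}}.$$
For finite $p$, the equivalence therefore survives localization exactly when $s\le d$. For somewhat larger radii we also find the deterministic rate, which can be polynomially slower, and show that noise restores the equivalence. For stationary points in the plane, the Besov rate is $T^{-s-1/p}$, against $T^{-s}$ for the Hölder ball.

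## 1 Introduction

When evaluations of an objective are expensive, one often settles for a design that no small modification improves appreciably. We ask which kind of smoothness governs the cost of finding one.

For global optimization, Singh (2021) found that only the Hölder exponent $s=\sigma-d/p$ of a Besov space matters. He suggested that zeroth-order methods have no use for the remaining $d/p$ orders of smoothness. His hard instances consist of one hidden bump, whose Besov and Hölder norms are comparable.

Local optimization has a second kind of hard instance: a hidden chain of $N$ bumps, each within distance $\delta$ of a slightly higher one. The learner has only $T/N$ queries per link, so the bumps can be wider, and their admissible height grows by a factor $N^{s/d}$. On the other hand, this height must be divided into $N$ increments, and the Besov norm charges a further factor $N^{1/p}$. The net factor is $N^{s/d-1-1/p}$. We find the best chain length against randomized and against deterministic learners, and give algorithms showing that no other instance is harder.

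**Organization.** Section 2 sets up the problem and Section 3 discusses earlier work. Sections 4 and 5 treat exact and noisy evaluations. Section 6 treats the limit $\delta\to0$ in the plane, and Section 7 concludes.

## 2 Notation, Problem Setup, and Technical Background

**Notation.** Throughout, $d\ge2$, $\mathcal X=[0,1]^d$, $|\cdot|$ is the sup norm, and $T$ is large. The relations $\lesssim,\asymp$ hide constants independent of $T$ and $\delta$. The relations $\lessapprox,\approx$ also hide powers of $\log T$. A cube of *level* $k$ is a dyadic subcube of $\mathcal X$ of side $2^{-k}$. For $p=\infty$, $\ell_p$ sums are read as maxima.

### 2.1 Hölder and Besov Spaces

Fix $p,q\in[1,\infty]$ and $\sigma>d/p$, and put
$$s=\sigma-d/p,\qquad \gamma=s/d-1-1/p,\qquad \gamma_+=\max(\gamma,0).$$
Fix an integer $m>\max(\sigma,1)$, and let $\omega_m(f,t)_p$ be the $m$th modulus of smoothness in $L_p(\mathcal X)$. The ball $\mathcal B$ consists of the continuous functions with
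$$\|f\|:=\|f\|_p+\big\|\big(2^{k\sigma}\omega_m(f,2^{-k})_p\big)_{k\ge0}\big\|_{\ell_q}\le1 .$$
The Hölder(–Zygmund) ball $\mathcal C^s$ is the case $p=q=\infty$, $\sigma=s$. A constant multiple of $\mathcal C^s$ contains $\mathcal B$.

Fix a smooth even $b:\mathbb R\to[0,1]$ with $b(0)=1$, $b'<0$ on $(0,1)$, and $b=0$ on $[1,\infty)$. For a vector $x$, write $b(x)=\prod_l b(x_l)$. We use two standard estimates.

**Lemma 1 (Bumps).** Suppose the cubes $z_i+(-w_i,w_i)^d$ are disjoint, and the widths $w_i\le1$ take at most $G$ values. Then
$$\Big\|\sum_i a_i\,b\big((\cdot-z_i)/w_i\big)\Big\|\lesssim G\,\max_i|a_i|\,\Big(\sum_i w_i^{-sp}\Big)^{1/p}.$$

*Proof.* Suppose $g$ has support of volume $V$ and its derivatives of order $j\le m$ are $O(w^{-j})$. Then $\omega_m(g,t)_p\lesssim V^{1/p}\min(1,t/w)^m$, so
$$\|g\|\lesssim V^{1/p}w^{-\sigma}.\tag{1}$$
Apply this to each width separately. ∎

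For a dyadic cube $C$, let $P_C$ be the tensor-product polynomial interpolating $f$ on a regular grid of $m^d$ points of $C$. Let $E_C=\sup_C|f-P_C|$.

**Lemma 2 (Interpolation).** For $f\in\mathcal B$, $\big(\sum_{C\text{ of level }k}E_C^p\big)^{1/p}\lesssim2^{-ks}$.

*Proof.* Let $\rho_C$ be the $L_p(C)$ error of a best polynomial approximation of degree less than $m$. Whitney's estimate bounds the $\ell_p$ norm of $(\rho_C)$ over level $j$ by $O(\omega_m(f,2^{-j})_p)=O(2^{-j\sigma})$ (DeVore and Popov, 1988). Telescope these polynomials along nested cubes. Equivalence of norms on polynomials and boundedness of interpolation give
$$E_C\lesssim\sum_{j\ge k}2^{jd/p}\max\{\rho_{C'}:C'\subseteq C\text{ of level }j\}.$$
Minkowski's inequality finishes the proof. ∎

### 2.2 Problem Setup

An algorithm adaptively queries $X_1,\dots,X_T\in\mathcal X$ and observes the values $f(X_t)$. Its output is $X_T$. For $\delta\in(0,1]$, the *local simple regret* and its minimax value are
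$$R_\delta(f,x)=\max_{y\in\mathcal X,\ |y-x|\le\delta}f(y)-f(x),\qquad M_T(\delta)=\inf\ \sup_{f\in\mathcal B}\ \mathbb E\,R_\delta(f,X_T).$$
The infimum is over randomized algorithms. We write $M_T^{\det}(\delta)$ when it is restricted to deterministic ones. We write $M_T^\eta(\delta)$ when observations carry independent, centered, sub-Gaussian noise of fixed variance proxy $\eta^2>0$, and the supremum also covers the noise law.

## 3 Related Work

The closest work is Singh (2021), which gives the rates $T^{-s/d}$ without noise and, up to logarithms, $T^{-s/(2s+d)}$ with noise, for $\delta=1$. These are also upper bounds for smaller $\delta$. Noiseless global rates for Sobolev classes are classical (Novak, 1988). Ozaki and Liu (2026) question the logarithmic factor in Singh's noisy lower bound, which we do not use.

Our notion of approximate local optimum appears, for example, in Daskalakis, Skoulakis and Zampetakis (2021). Exact local search on the grid $[n]^d$ takes order $n^{d-1}$ deterministic queries, by the separator method of Llewellyn, Tovey and Trick (1989). It takes $n^{d/2+o(1)}$ randomized queries (Aldous, 1983; Aaronson, 2004; Zhang, 2006; Sun and Yao, 2006). We borrow both separators and Aldous's random warm start. In our problem, however, the cost of one improving step depends on the width of a hidden bump. The main algorithmic task is to charge these costs to the Besov norm.

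For stationary points of functions with Lipschitz gradient on the square, the rate is $T^{-2}$, up to logarithms for randomized algorithms (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023). Zhou, Sugiyama and Suzuki (2026) extend the trapping algorithms of the last two papers to higher Hölder smoothness. The preprints arXiv:2612.44190 and arXiv:2612.46252 study second-order oracles in fixed dimension. We know of no result in this line that exploits $p<\infty$.

Following Bubeck and Mikulincer, our randomized lower bounds use unpredictable paths, which originate with Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Our deterministic adversary uses density thresholds in the style of list labeling (Itai, Konheim and Rodeh, 1981).

**The contributions of this paper** are matching upper and lower bounds for:

1. noiseless local regret in every dimension $d\ge2$, for randomized and for deterministic algorithms (Theorem 3);
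2. noisy local regret (Theorem 9);
3. stationarity in the plane (Theorem 10).

## 4 Noiseless Case

**Theorem 3 (Minimax Rates, Noiseless Case).**

(a) For $T^{-\min(1,s)/d}\le\delta\le1$,
$$M_T(\delta)\approx\delta^sT^{-s/d}N^{\gamma_+},\qquad N=\delta^{-d/2}.$$
Equivalently, $M_T(\delta)\approx T^{-s/d}\delta^{\min\{s,(\sigma+d)/2\}}$.

(b) Let $p<\infty$ and $r=sp/d$. For $T^{-1/(2\sigma p)}\le\delta\le1$ and $\delta\ge T^{-s/d}$,
$$M^{\det}_T(\delta)\approx\delta^sT^{-s/d}N^{\gamma_+},\qquad N=\begin{cases}\delta^{-d},&r\le d,\\ \delta^{-(d-1)r/(r-1)},&r>d.\end{cases}$$

**Remark 4.** Over $\mathcal C^s$, part (a) gives $T^{-s/d}\delta^{\min\{s,(s+d)/2\}}$. For finite $p$, the Besov rate is smaller by a power of $\delta$ exactly when $s>d$. The ratio is $\delta^{d/(2p)}$ once $\gamma\ge0$.

**Remark 5.** For finite $p$, randomization gains a power of $\delta$ exactly when $\gamma>0$. This includes the plane, where it does not change the exponent of discrete local search. For the Sobolev ball $H^6([0,1]^2)$, the randomized and deterministic rates are $T^{-5/2}\delta^4$ and $T^{-5/2}\delta^{15/4}$. For the enclosing ball $\mathcal C^5$, the randomized rate is $T^{-5/2}\delta^{7/2}$.

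### 4.1 Lower Bounds

A *chain* is a sequence of disjoint *stones* $S_i=z_i+(-w_i,w_i)^d$, $0\le i\le N$. We require that $z_i\in\mathcal X$, that $z_0\in[0,\delta/2]^d$, and that every point of $S_i$ be within $\delta$ of $z_{i+1}$. Its objective is
$$f(x)=-\frac{2\varepsilon}{\delta}\sum_{l=1}^dx_l+(2d+1)\,\varepsilon\sum_{i=0}^N(i+1)\,b\Big(\frac{x-z_i}{w_i}\Big).\tag{2}$$

**Lemma 6 (Chains).** We have $R_\delta(f,x)\ge\varepsilon$ for all $x\notin S_N$. With $G$ as in Lemma 1,
$$\|f\|\lesssim\varepsilon/\delta+G(N+1)\,\varepsilon\Big(\sum_iw_i^{-sp}\Big)^{1/p}.$$

*Proof.* The linear term changes by at most $2d\varepsilon$ over distance $\delta$. From $x\in S_i$ with $i<N$, moving to $z_{i+1}$ therefore gains at least $\varepsilon$. From a point of $[0,\delta/2]^d$ outside the stones, move to $z_0$. From any other point outside the stones, decrease a coordinate by $\delta/2$. The norm bound follows from Lemma 1. ∎

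The next lemma says that the end of an unpredictable sequence of sets is hard to find.

**Lemma 7 (Hidden Sequences).** Let $N=2^J$, let $f$ be a random function, and let $S_0,\dots,S_N$ be random sets. Suppose that for each $a<N$ there is a $\sigma$-field $\mathcal G_a$ such that:

- $\mathcal G_a$ determines $S_0,\dots,S_a$ and a function $f_a$ that equals $f$ outside $\bigcup_{i>a}S_i$;
- $\Pr\big[x\in\bigcup_{i\ge a+\Delta}S_i\mid\mathcal G_a\big]\le\tau/\Delta$ for all integers $\Delta\ge1$ and all $\mathcal G_a$-measurable points $x$.

If $T<N/(32\tau(J+1)^2)$, then every algorithm queries $S_N$ with probability less than $1/2$.

*Proof.* Fix the algorithm's random seed. Let $i_t$ be the largest index of a set hit before query $t$, or $0$ if none has been hit. Fix $a\in\{1,\dots,N\}$. For a power of two $\Delta\le a$, say that query $t$ has *type* $\Delta$ if $\Delta\le a-i_t<2\Delta$.

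As long as $i_t\le a-\Delta$, the run agrees with the run on $f_{a-\Delta}$. Thus the $k$th query of type $\Delta$, when it exists, equals a $\mathcal G_{a-\Delta}$-measurable point. It lands in $\bigcup_{i\ge a}S_i$ with probability at most $\tau/\Delta$. By a union bound, with probability at least $3/4$ there is no $\Delta$ for which one of the first $\lfloor\Delta/(4\tau(J+1))\rfloor$ queries of type $\Delta$ lands there.

Suppose this event holds and $S_N$ is hit. The first query in $\bigcup_{i\ge a}S_i$ has some type $\Delta$, so more than $\Delta/(4\tau(J+1))$ queries have that type. Hence
$$W_a:=\sum_{t:\,i_t<a}\frac1{a-i_t}\ge\frac1{8\tau(J+1)} .$$
If $S_N$ is hit with probability at least $1/2$, then $\mathbb EW_a\ge1/(32\tau(J+1))$ for every $a$. But $\sum_aW_a\le T(1+\ln N)\le T(J+1)$, contradicting the bound on $T$. ∎

*Proof of the lower bounds in Theorem 3.*

**One stone.** Choose one of $2T$ disjoint stones of width $w\asymp\delta T^{-1/d}$ in $[0,\delta/2]^d$, uniformly at random. Until it is hit, the run agrees with the run on the linear term of (2). So it is missed with probability at least $1/2$.

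Take $\varepsilon=cw^s$ for a small constant $c$. In the stated ranges $w^s\lesssim\delta$, so Lemma 6 gives $f\in\mathcal B$ and regret $\gtrsim\delta^sT^{-s/d}$. This proves both parts when $\gamma\le0$. Assume from now on that $\gamma>0$.

**Part (a).** Round $N$ down to a power of two, $N=2^J$. Let $\xi_{jl}$ be independent and uniform on $[0,1]^d$, let $\psi(t)=(1-|t|)_+$, and put
$$z_i=\frac{\delta}{4(J+1)}\sum_{j=0}^J2^{2j/d}\sum_{l\ge1}\xi_{jl}\,\psi(2^{-j}i-l).$$
Then $z_0=0$ and $z_i\in\mathcal X$. Since $2^{2j/d-j}\le1$, we also have $|z_{i+1}-z_i|\le\delta/4$. Give all stones the same width $w$.

Let $\mathcal G_a$ be generated by the $\xi_{jl}$ with $(l-1)2^j<a$. It determines $z_0,\dots,z_a$. Let $f_a$ be (2) with the later stones omitted.

For $t\ge2$, choose $j$ with $t/4<2^j\le t/2$, and for $t=1$ choose $j=0$. Let $l$ be an integer nearest to $2^{-j}(a+t)$. Then $\xi_{jl}$ is independent of $\mathcal G_a$ and enters $z_{a+t}$ with $\psi\ge1/2$. So the conditional density of $z_{a+t}$ is $O((J+1)^d\delta^{-d}t^{-2})$. For a large constant $C$,
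$$\Pr\big[|x-z_{a+t}|<2w\mid\mathcal G_a\big]\le\frac{\tau}{2t^2},\qquad\tau=C\Big(\frac{(J+1)w}{\delta}\Big)^d .\tag{3}$$
Summing over $t\ge\Delta$ verifies the hypothesis of Lemma 7.

Choose $w$ so that $\tau=N/(64T(J+1)^2)$. Then $w\le\delta/2$ and $w\approx\delta(N/T)^{1/d}$. Apply (3) with $x=z_a$. Since $N^2\le\delta^{-d}\le T$, some two stones overlap with probability at most $N\tau\le1/64$. Thus, with probability at least $1/4$, the stones form a chain and the algorithm misses $S_N$.

By Lemma 6, and since $1/N\lesssim\delta$, the objective of every such chain lies in $\mathcal B$ for
$$\varepsilon=cw^sN^{-1-1/p}\approx\delta^sT^{-s/d}N^\gamma .$$

**Part (b).** Here $r>1$, $1/\delta\le N\le\delta^{-d}$, and $N^2\le T$. We build a chain while the algorithm runs. Each query is answered using the stones laid so far, and new stones avoid all earlier queries.

Choose $J$ with $\delta/4<2^{-J}\le\delta/2$, and call the level-$J$ cubes *cells*. Assign each query to one cell containing it. The *load* of a dyadic cube is the number of queries assigned to its cells so far. Put
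$$n_j=2^{J-j},\qquad\theta_j=(1+1/J)^j\max\{2T2^{-jd},\ n_jT/N\}.$$
We maintain nested cubes $Q_0\supset\dots\supset Q_J$, with $Q_j$ of level $j$ and load at most $\theta_j$. Initially they contain the origin. Call $Q_J$ the *head*.

*Moves.* Suppose a query violates a load bound, and let $j$ be the smallest level violated. Then $j\ge1$, because $\theta_0>T$. Replace $Q_j,\dots,Q_J$ in turn by a least loaded child of the preceding cube.

Each new $Q_i$ has load at most $2^{-d}\theta_{i-1}\le\theta_i/(1+1/J)$. It must therefore receive more than $\theta_i/(J+1)$ further queries before it causes a move. So the number of moves at level $j$ is at most
$$(J+1)T/\theta_j\lesssim J\min\{2^{jd},\ N/n_j\}.\tag{4}$$

*Routes.* At a move of level $j$, list the cubes from the old head up to $Q_{j-1}$ and then down to the new head. Pick an independent uniform cell in each. Join consecutive picks by walking along one coordinate at a time. The resulting route has $O(n_j)$ cells.

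A leg between levels $i$ and $i+1$ stays in a cube of load $O(\theta_i)$. It visits any given cell with probability $O(n_i^{1-d})$, because each of its $d$ segments has $d-1$ independent random coordinates. Hence some route has total load at most a constant times
$$\sum_{i\ge j-1}\theta_in_i^{1-d}\lesssim T\delta^{d-1}2^{-j}+JT/N .\tag{5}$$
Lay one stone in each successive cell of that route, omitting its last cell. After the last query, lay a final stone in the head, whose load is $O(T/N)$. By (4), the number of stones is at most a number $N'\asymp J^2N$ known in advance.

*Stones.* In a cell of load $\ell$, use a dyadic subcube of the largest relative volume not exceeding $1/(4(\ell+N'))$. Earlier stones cover at most a quarter of the cell. At most another quarter of the subcubes contain a smaller stone or an earlier query in their interior. So a free subcube exists, and its width satisfies $w^{-sp}\lesssim\delta^{-sp}(\ell+N')^r$.

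Since $r>1$, the sum of $\ell^r$ along a route is at most the $r$th power of its total load. By (4) and (5),
$$\delta^{sp}\sum_iw_i^{-sp}\lessapprox\sum_{j\le J}2^{jd}\big(T\delta^{d-1}2^{-j}\big)^r+N(T/N)^r+N^{1+r}\lessapprox T^rN^{1-r}.$$
For the last step, the sum over $j$ is governed by $j=J$ if $r\le d$ and by its first term if $r>d$. These are the two cases in the definition of $N$.

The widths take $O(\log T)$ values. So Lemma 6 lets us fix, before the run, a value $\varepsilon\approx\delta^sT^{-s/d}N^\gamma$ for which the final objective lies in $\mathcal B$. This objective agrees with every answer, and $X_T$ is outside its last stone. ∎

### 4.2 Upper Bounds

To *score* a dyadic cube $C$, compute a maximizer $x_C$ of $P_C$ on $C$ and query $\varphi(C)=f(x_C)$. This takes $O(1)$ queries, and scores are stored. By Lemma 2, the numbers $e_C=2E_C$ satisfy, for a known constant $A$,
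$$\varphi(C)\le f(x_C),\qquad\sup_Cf\le\varphi(C)+e_C,\qquad\big\|(e_C)_{C\text{ of level }k}\big\|_{\ell_p}\le A2^{-ks}.\tag{6}$$

Choose $k_0$ with $\delta\le2^{-k_0}<2\delta$. The *neighborhood* of a point consists of a level-$k_0$ cube containing it and all level-$k_0$ cubes touching that one. Fix a finest level $K\ge k_0$ and put $\varepsilon=2A2^{-Ks}$. The *incumbent* is a cube with the best score found so far.

**The ascent procedure.** First score an initial family of cubes, specified below. Let $v$ be the best initial score plus $\varepsilon/4$. Call a cube of level at most $K$ *high* if its score exceeds $v$. The threshold $v$ never changes.

From now on, whenever a high cube of level less than $K$ is scored, immediately score its children, recursively. Then repeat the following *phase*.

1. Let $C$ be the incumbent at the start of the phase.
2. For $k=k_0,\dots,K$, score all level-$k$ cubes in the neighborhood of $x_C$. If a level-$K$ cube with score at least $\varphi(C)+\varepsilon/2$ has now been found, the phase ends and *succeeds at level $k$*.
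3. If the phase does not succeed, output $x_C$ and stop.

Because $v$ is fixed, a late improvement can be hidden only by a large interpolation error, even when the improvement itself is small.

**Lemma 8 (Ascent).** Assume (6). The output has local regret at most $\varepsilon$. Let $h_k$ be the number of high cubes of level $k$, and $\nu_k$ the number of phases that succeed at level $k$. Then
$$\nu_k\le h_k,\qquad\text{and}\qquad\nu_k^{1+1/p}\lesssim2^{(K-k)s}\quad\text{for }k>k_0 .$$
This remains true if further cubes are scored between phases, under the same recursive rule.

*Proof.* At termination, (6) gives $f\le\varphi(C)+\varepsilon\le f(x_C)+\varepsilon$ on the neighborhood of $x_C$.

Suppose phase $i$ succeeds at level $k$ by finding the level-$K$ cube $D$. Each phase raises the best score by at least $\varepsilon/2$, so $\varphi(D)\ge v+i\varepsilon/4$. The cube $D$ was first scored during step $k$ of this phase. Hence its level-$k$ ancestor $D'$ is high and was also first scored during that step. Distinct phases give distinct cubes $D'$, so $\nu_k\le h_k$.

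If $k>k_0$, the parent $D''$ of $D'$ had been scored by the end of step $k-1$. It is not high, since otherwise $D'$ would already have been scored. Therefore
$$e_{D''}\ge f(x_D)-v\ge i\varepsilon/4 .$$
Each parent is used at most $2^d$ times, and the phase indices $i$ are distinct. Now (6) gives $\varepsilon\,\nu_k^{1+1/p}\lesssim2^{-ks}$. ∎

*Proof of the upper bounds in Theorem 3.* Let $n$ be $T$ divided by a sufficiently large power of $\log T$. It suffices to use $\lessapprox n$ queries. We may assume $\delta^{-d}\le n$, since enlarging $\delta$ by a logarithmic factor only increases the regret. Put $\beta=s/(d+d/p)$, so that $\beta>1$ exactly when $\gamma>0$. Choose $K$ minimal with
$$U:=2^{Kd}\ge n\delta^{-d}N^{-(1-1/\beta)_+}.$$
Then $U\ge n\ge\delta^{-d}$, so $K\ge k_0$. Also $\varepsilon\asymp\delta^sn^{-s/d}N^{\gamma_+}$, as required.

Apart from initial and additional cubes, the number of scores is at most a constant times
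$$\sum_kh_k+\delta^dU+\sum_{k>k_0}\nu_k\,\delta^d2^{kd}.\tag{7}$$
The first term covers the recursive rule and the phases that succeed at level $k_0$. The second covers the last phase and is $O(n)$.

Write $u=2^{kd}$. Lemma 8 gives $\nu_k\lesssim(U/u)^\beta$. If $\beta\le1$, every term of the last sum is $O(\delta^dU)=O(n)$. If $\beta>1$, put $u_*=n\delta^{-d}/N$. Then $(U/u_*)^\beta\asymp N$, so every term with $u\ge u_*$ is $O(n)$. It remains to control $\sum_kh_k$ and, when $\beta>1$, the phases with $u<u_*$.

**Part (a).** Initially score $n$ independent uniform cubes at every level up to $K$. The sample at level $k$ misses the $j$ best-scoring cubes with probability at most $e^{-nj/u}$. So $h_k\lesssim(u/n)\log T$ for all $k$, except with probability $T^{-C}$, where the constant $C$ is as large as we wish.

On the good event, $\sum_kh_k\lessapprox U/n\lesssim n$. For $u<u_*=nN$ we have $\nu_k\le h_k\lessapprox N$, so those terms of (7) are $\lessapprox n$. On the bad event we stop when the budget runs out. This adds only $O(T^{-C})$ to the expected regret.

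**Part (b).** Initially score all cubes of the finest level $k_1$ with $2^{k_1d}\le n$, and all coarser cubes. A high cube must then lie in a level-$k_1$ cube with $e_C>\varepsilon/4$. By (6) there are $O((U/n)^r)$ of those. Hence
$$\sum_kh_k\lesssim(U/n)^{r+1}\lesssim\delta^{-\sigma p}\le\sqrt T\le n .$$
If $r\le d$, then $u_*=n$. The phases with $u<u_*$ use only stored scores, and we are done.

Suppose finally that $r>d$ and $\beta>1$. We use separators to limit the total number of phases to $\lessapprox N$, which suffices for (7). Choose $k_2\in[k_0,K]$ with $2^{k_2d}\asymp n/\delta$. This is possible, and gives $2^{-k_2s}\asymp N\varepsilon$, because $N^{1+\gamma}=\delta^{-(d-1)s/d}$.

Maintain a box $Q$, made of level-$k_0$ cubes and containing the incumbent's point. Require $f$ to be below the incumbent's score on every level-$k_0$ cube that touches $Q$ from outside. Initially $Q=\mathcal X$. Phases preserve these properties.

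In each round, take a slab of $Q$, one cube thick, through the middle of its longest side. Score its $O(n)$ cubes of level $k_2$. By (6), $f$ now exceeds the incumbent's score by at most $O(N\varepsilon)$ on the slab. After $O(N)$ more phases, either the procedure has stopped or the incumbent's score exceeds the maximum on the slab. In the second case, replace $Q$ by the side containing the incumbent's point. There are $O(\log T)$ rounds. ∎

## 5 Noisy Case

With noise, the tall stones of a chain are much cheaper to detect than a single low stone, and the dependence on $p$ at fixed $s$ disappears.

**Theorem 9 (Minimax Rates, Noisy Case).** For $T^{-\min(1,s)/(4s+d)}\le\delta\le1$,
$$M^\eta_T(\delta)\approx(\delta^d/T)^{s/(2s+d)} .$$

*Proof.* **Lower bound.** Take Gaussian noise, $w=(\delta^d/T)^{1/(2s+d)}$, and $\varepsilon=cw^s\le c\delta$. There are $L\asymp(\delta/w)^d=Tw^{2s}$ disjoint positions for one stone in $[0,\delta/2]^d$, and $L\to\infty$. By Lemma 6, the corresponding objectives lie in $\mathcal B$.

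Let $\mathbb P_i$ be the law of the run for position $i$, and $\mathbb P_0$ its law without a stone. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\lesssim T\varepsilon^2/\eta^2$. By Pinsker's inequality, the average probability of ending on the stone is at most $1/L+O(\sqrt{T\varepsilon^2/(\eta^2L)})$. For small $c$, this is at most $1/2$.

**Upper bound.** It suffices to treat $\mathcal C^s$. Let $n$ be as before, and enlarge $\delta$ if necessary so that $\delta^{-(4s+d)}\le n$. Choose $K$ minimal with $2^{K(2s+d)}\ge n\delta^{-d}$. Then $2^K\ge\delta^{-2}$, and hence $2^{2Ks}\lesssim n\delta^d$.

To score a cube of level $k$, average $O(2^{2ks}\log T)$ observations at each interpolation node. Let $x_C$ maximize the resulting polynomial, and let $\varphi(C)$ be its maximum minus a large constant times $2^{-ks}$. Regard the noise for every cube as drawn in advance. Then (6) holds with $p=\infty$ at all levels up to $K$, except with probability $T^{-C}$.

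Initially score $\lceil n2^{-2ks}\rceil$ uniform cubes at each level $k$, at total cost $\lessapprox n$. As before, $h_k\lessapprox2^{k(2s+d)}/n\lesssim\delta^{-d}$, except with probability $T^{-C}$. So the recursive rule and the phases succeeding at level $k_0$ cost $\lessapprox\delta^{-d}2^{2Ks}\lesssim n$.

By Lemma 8, the phases succeeding at a level $k>k_0$ cost
$$\lessapprox2^{(K-k)s}\,\delta^d\,2^{k(2s+d)}\lesssim n .$$
The last phase obeys the same bound with $k=K$. The regret is $O(2^{-Ks})$. ∎

## 6 Vanishing Radius in the Plane

For $s>1$, the functions in $\mathcal B$ have uniformly Hölder continuous gradients. Put $R'(f,x)=\lim_{\delta\to0}R_\delta(f,x)/\delta$. This is the $\ell_1$ norm of the projected gradient, a standard measure of stationarity.

**Theorem 10 (Stationary Points).** Let $d=2$ and $s>1$. For randomized algorithms with noiseless queries,
$$\inf\ \sup_{f\in\mathcal B}\ \mathbb E\,R'(f,X_T)\approx T^{-s-1/p}.$$

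*Proof.* **Lower bound.** Let $w=2^{-J}$, and let $\xi_{jl}$ be independent and uniform on $[0,1]$. Let $\chi$ be a smooth cutoff, equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,1]$. Put
$$g(x)=\frac12+\frac cJ\,\chi(x)\sum_{j=0}^J\sum_l\xi_{jl}\,2^{-j}b(2^jx-l),$$
where $c$ is small enough that $|g'|\le1/4$. Define
$$F(x,y)=-x-\sqrt{w^2+(y-1/2)^2}+(1+4x)B,\qquad B=b\big((y-g(x))/w\big).$$

Since $|g^{(j)}|\lesssim w^{1-j}$ for $j\ge1$, estimate (1) bounds the norm of the last term by $O(w^{1/p-\sigma})$. The square root has modulus $\omega_m\lesssim\min(t,\,t^mw^{1-m})$, and hence norm $O(w^{1-\sigma})$. As $\sigma-1/p=s+1/p$, we get $f=c'w^{s+1/p}F\in\mathcal B$ for a small constant $c'$.

We claim that $R'(F,\cdot)\gtrsim1$, except where the ridge $\{B>0\}$ meets the edge $x=1$.

- The derivative $\partial_xF+g'\partial_yF$ is within $1/4$ of $4B-1$. It is bounded away from zero unless $1/8<B<1/2$, and in that case $|\partial_yF|\gtrsim1/w$. This covers the interior.
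- On the edges $y\in\{0,1\}$, move toward $y=1/2$.
- On the edge $x=1$ off the ridge, move left.
- On the edge $x=0$, move right if $B\ge1/2$, and toward $y=1/2$ otherwise.

Let $N=2^J$ and $t_i=1/4+iw/2$. Cut the ridge at the abscissas $t_0,\dots,t_{N-1}$ into pieces $S_0,\dots,S_N$. Let $\mathcal G_a$ be generated by the $\xi_{jl}$ whose bumps meet $[0,t_a]$, and let $f_a$ omit the ridge beyond $t_a$.

Consider an abscissa $x\ge t_{a+\Delta-1}$ with $\Delta\ge16$. Choose $2^{-j}\in(\Delta w/16,\Delta w/8]$ and an integer $l$ nearest to $2^jx$. Then $\xi_{jl}$ is independent of $\mathcal G_a$, and its coefficient in $g(x)$ is $\gtrsim\Delta w/J$. A point with this abscissa therefore lies on the ridge with conditional probability $O(J/\Delta)$. For $\Delta<16$ this bound is trivial. Lemma 7 applies with $\tau=O(J)$ and $1/w\asymp T\log^3T$, which proves the lower bound.

**Upper bound.** We randomize the cuts in the parallel trap of Hollender and Zampetakis (2023). Maintain a rectangle $Q$, a point $x\in Q$, and a number $\lambda\ge0$ such that
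$$f(y)<f(x)+\lambda|y-x|\quad\text{on the boundary of }Q\text{ relative to }\mathcal X.\tag{8}$$
Start with $Q=\mathcal X$ and $\lambda=0$.

Let $\ell$ be the longest side of $Q$. Draw two cuts perpendicular to it, at uniform relative positions in $[1/5,2/5]$ and $[3/5,4/5]$. Interpolate on the $O(n)$ dyadic squares of side $\asymp\ell/n$ that meet the cuts. Each square is used with probability $O(1/n)$. By Lemma 2, the largest interpolation error on the cuts has expectation $O(\ell^sn^{-s-1/p})$.

Put $\bar e=C\ell^{(s+1)/2}n^{-s-1/p}$. The sides $\ell$ will decrease geometrically, and $s>1$. So for large $C$, Markov's inequality shows that with probability at least $1/2$ the error is at most $\bar e$ in every round. Assume this event.

Let $H(y)=f(y)-\lambda|y-x|$. Use the interpolants to find a point maximizing $H$ on the cuts to within $2\bar e$, and query it. Let $x'$ be whichever of this point and $x$ has larger $H$. Since $H(x')\ge H(x)$, the triangle inequality preserves (8) on the old boundary with $x'$ in place of $x$. On the cuts, it gives
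$$f(y)\le f(x')+\lambda|y-x'|+2\bar e .$$
One cut is at distance at least $\ell/10$ from $x'$. Keep the side of that cut containing $x'$, and increase $\lambda$ by $30\bar e/\ell$. This restores (8). Summing the increments gives $\lambda\lesssim n^{-s-1/p}$ throughout.

By (8), a maximizer $z$ of $H$ on $Q$ avoids the relative boundary, so $R'(f,z)\le\lambda$. After $O(\log n)$ rounds, $\nabla f$ varies by at most $n^{-s-1/p}$ on $Q$. Choose a point of $Q$ lying on every edge of $\mathcal X$ that $Q$ touches. Its feasible directions are also feasible at $z$, so it has $R'\lesssim n^{-s-1/p}$.

Repeat the whole procedure $O(\log n)$ times. Estimate $R'$ at each result by finite differences with a sufficiently small step, and output the best. This uses $O(n\log^2n)$ queries and gives $\mathbb ER'\lesssim n^{-s-1/p}$. ∎

## 7 Conclusion

In the ranges of $\delta$ treated here, the equivalence of Besov and Hölder rates extends to local optimization when observations are noisy or $s\le d$. For exact observations with $s>d$ and $p<\infty$, it fails by a power of the radius. The chain constructions show that the resulting gains cannot be improved beyond logarithmic factors.

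We have not determined those logarithmic factors, nor the rates for radii below the stated ranges, apart from the planar limit. The deterministic version of Theorem 10 and its analogue for $d\ge3$ are also not settled here.

## References

- S. Aaronson. Lower bounds for local search by quantum arguments. STOC, 2004.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
- C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.
- R. DeVore, V. Popov. Interpolation of Besov spaces. *Trans. AMS*, 1988.
- O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 1998.
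- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.
- A. Itai, A. Konheim, M. Rodeh. A sparse table implementation of priority queues. ICALP, 1981.
- D. Llewellyn, C. Tovey, M. Trick. Local optimization on graphs. *Discrete Appl. Math.*, 1989.
- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- Y. Ozaki, C. Liu. Cumulative regret analysis of the Piyavskii–Shubert algorithm in Lipschitz bandits. arXiv:2611.40477, 2026.
- S. Singh. Continuum-armed bandits: a function space perspective. AISTATS, 2021. arXiv:2010.08007.
- X. Sun, A. Yao. On the quantum query complexity of local search in two and three dimensions. FOCS, 2006.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- S. Zhang. New upper and lower bounds for randomized and quantum local search. STOC, 2006.
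- H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
- Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.
- Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
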